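\documentclass[11pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal control of a spreading logistic population with uncapped resources: a $T^{5/2}$ law on the line and exponential net benefit in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize the total population minus a quadratic resource cost over a time horizon $T$ for a logistic reaction diffusion advection equation in $\R^d$. The initial population has compact support, the advection is bounded and divergence free, and no upper bound on the resource is prescribed. In the plane the optimal net benefit grows exponentially in $T$. Its exact rate is independent of diffusion and advection, and is given by the sharp Gagliardo--Nirenberg constant and the growth constant of a problem on branching trees. For radial data without advection, radial controls earn only $O(T^5)$. On the line the optimal net benefit is asymptotic to an explicit multiple of $T^{5/2}$, and every asymptotically optimal control is, to leading order in $L^2$, a constant plateau plus two decelerating $\sech^2$ pulses. In higher dimensions the optimal net benefit is infinite beyond a finite horizon.
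\end{abstract}

\section{Introduction}

We study how a resource should be supplied to a population that is released in a small part of a very large habitat. The density $u$ solves
\begin{equation}\label{Master}
\begin{cases}
u_t-\nabla\cdot[\mu\nabla u-u\vec h]=u[m-u], & \text{in } Q_T=\R^d\times(0,T),\\
u(\cdot,0)=u_0, & \text{in } \R^d,
\end{cases}
\end{equation}
with diffusion rate $\mu>0$, advection $\vec h$ and resource $m(x,t)$. Throughout we assume:
\begin{itemize}
\item[(H)] $u_0\ge0$ is Lipschitz, compactly supported and not identically zero; $\vec h$ belongs to $L^\infty(\R^d\times(0,\infty))$ and $\nabla\cdot\vec h=0$.
\end{itemize}
The control set is
\begin{equation}\label{Set}
U=\{m\in L^\infty(Q_T)\cap L^2(Q_T):\ m\ge0\},
\end{equation}
and for a cost constant $B>0$ the net benefit and its optimal value are
\begin{equation}\label{Obj}
J(m)=\int_{Q_T}[u-Bm^2]\,dxdt,\qquad J^*(T)=\sup_{m\in U}J(m).
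\end{equation}

Bao, Li, Liang and Zhao \cite{Bao} posed this problem in a bounded habitat $\Omega$, with no flux through the boundary and with a cap $m\le M$. They proved that an optimal control exists, derived the optimality system, and obtained uniqueness for small $T$ and large $B$. Their description of the optimal strategy comes from simulations on the unit interval with $T=1$, in which the resource follows the existing population. The value $J^*(T)$ is the limit of their optimal value when first $\Omega$ and then $M$ become large (Lemma \ref{Bounded}). In this regime the manager must also decide how much territory to colonize and how fast. We determine what can be gained and how the resource is spent.

The best arrangement of resources has been studied since the work of Cantrell and Cosner \cite{CC} on survival and of Lou \cite{Lou} on population size. The steady version of \eqref{Obj} was treated by Ding et al.\ \cite{Ding}. When the quadratic cost is replaced by $L^1$ and $L^\infty$ constraints, optimal resources are of bang-bang type \cite{MNP,Maz}, and the steady ones fragment for small diffusion \cite{MR}. All of these works concern a fixed bounded habitat.

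In an unbounded habitat with constant resource the population spreads at a finite speed \cite{AW}. This speed has been maximized over periodic stratified resources of given mean \cite{LLM}. A prescribed moving favorable patch can lock or pull a front \cite{HS,GGM}, and the cheapest way to drive back a travelling front by removing individuals is studied in \cite{BCS}. In these problems the front moves linearly in time. Superlinear spreading is known for heavy-tailed initial data \cite{HR} and for long-range dispersal \cite{CR}. Here it comes from the optimization alone. To our knowledge the growth of $J^*(T)$ has not been determined before in any dimension.

The answer in the plane involves a geometric problem.

\begin{defn}\label{Tree}
A \emph{tree} is a finite rooted tree whose vertices $v$ carry positions $x_v\in\R^2$ and times $t_v$. The root has time $0$, and $t_v>t_{v'}$ if $v'$ is the parent of $v$. Edges are traversed at constant velocity. The action of the tree and its arrival time at $x$ are
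\[
\Ac=\sum_{v\ne{\rm root}}\frac{|x_v-x_{v'}|^2}{t_v-t_{v'}},\qquad \tau(x)=\min\{t_v:\ |x-x_v|\le1\},
\]
with $\min\emptyset=\infty$. We set
\[
W(T)=\sup_{\rm trees}\Big\{\int_{\R^2}(T-\tau(x))_+\,dx-\Ac\Big\}.
\]
\end{defn}

Let $\Theta$ be the positive radial $H^1$ solution of $\Delta\Theta-\Theta+\Theta^3=0$ in $\R^2$, and put $\kappa_2=2\|\Theta\|_{L^2}^2\approx23.4$. Our main results follow. All asymptotic statements refer to $T\to\infty$ with $\mu,B,u_0,\vec h$ fixed.

\begin{thm}[Exponential growth in the plane]\label{Thm1}
Let $d=2$ and assume {\rm(H)}.
\begin{itemize}
\item[\rm(i)] The limit $\sigma=\lim T^{-1}\log W(T)$ exists, and $\sqrt2\log2\le\sigma\le\sqrt\pi$. The value $J^*(T)$ is finite for every $T$, and
\[
\lim_{T\to\infty}\frac{\log J^*(T)}{T}=\frac{\sigma}{B\sqrt{\kappa_2}}.
\]
\item[\rm(ii)] Let $m_T\in U$ satisfy $\log J(m_T)\sim\log J^*(T)$, and let $u_T$ be the corresponding states. There are sets $S_T\subset Q_T$ with $\log|S_T|\sim\log J^*(T)$ such that
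\[
\int_{Q_T}\Big|u_T-\frac{\one_{S_T}}{2B}\Big|^2=o(|S_T|),\qquad
\int_{Q_T}\Big|m_T-\frac{\one_{S_T}}{2B}\Big|^2\sim\frac12\int_{Q_T}m_T^2\sim\frac{|S_T|}{4B^2}.
\]
\end{itemize}
\end{thm}

The rate is achieved by short, concentrated bursts of resource at the vertices of a tree. An expanding circular front does far worse.

\begin{thm}[Loss of symmetry]\label{Thm2}
Let $d=2$, assume {\rm(H)}, and let $\vec h=0$ and $u_0$ be radial. For large $T$, every radial $m\in U$ satisfies $J(m)\le CT^5$. Moreover, if $T$ is large, $M\ge M_1(T)$ and $R\ge R_1(T,M)$, then the no-flux problem with cap $M$ in the disc $\{|x|<R\}$ has infinitely many optimal controls, and none of them is radial.
\end{thm}

On the line the answer is explicit. Put
\begin{equation}\label{kX}
k(t)=\frac1{4B}\sqrt{\frac{T-t}{2\mu}},\qquad
X(t)=2\mu\int_0^tk(s)\,ds=\frac{\sqrt{2\mu}}{6B}\big[T^{3/2}-(T-t)^{3/2}\big],
\end{equation}
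and $\Sigma=\{(x,t)\in Q_T:|x|<X(t)\}$.

\begin{thm}[The optimal strategy on the line]\label{Thm3}
Let $d=1$ and assume {\rm(H)}. Then
\[
J^*(T)\sim\frac{\sqrt{2\mu}}{30B^2}\,T^{5/2}.
\]
If $m_T\in U$ and $J(m_T)\sim J^*(T)$, then there are measurable functions $\xi_\pm$ on $(0,T)$, with $\sup_t|\xi_\pm(t)\mp X(t)|=o(T^{3/2})$, such that
\[
\int_{Q_T}\Big|u_T-\frac{\one_\Sigma}{2B}\Big|^2+
\int_{Q_T}\Big|m_T-\frac{\one_\Sigma}{2B}-\sum_\pm2\mu k^2\sech^2\big(k(x-\xi_\pm)\big)\Big|^2=o(T^{5/2}).
\]
\end{thm}

The remaining dimensions are an easy by-product of the construction.

\begin{thm}[Higher dimensions]\label{Thm4}
Let $d\ge3$ and assume {\rm(H)}. There is $T_0<\infty$ such that $J^*(T)=\infty$ for all $T>T_0$.
\end{thm}

Several ingredients come from elsewhere. The price of a given local growth rate is fixed by Keller's eigenvalue inequality \cite{Keller,CFL}. Its optimizers also describe the upper tail of the stochastic heat equation, which in the weak noise limit is a linear control problem with a quadratic cost. See \cite{GLT} for the $\sech^2$ profile, \cite{JKM} for travelling pulses, \cite{LT} for several target points on the line, and \cite{SHE2} for the profile $\Theta^2$ in the plane. The condition on paths in Lemma \ref{Path} is a quantitative form of the one used for KPP fronts by Freidlin \cite{Fre} and by Evans and Souganidis \cite{ES}, and we prove it with weights of Agmon type \cite{Agmon}. Definition \ref{Tree} is a relative of branched transport \cite{BCM}. The main new steps are the reduction of arbitrary planar controls to trees with no loss in the exponential rate, and a submultiplicative inequality for $W$.

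Section 2 contains the preliminary lemmas, and Section 3 the proofs of the theorems. In Section 4 we discuss the role of each parameter and the limits of the results.

\section{Preliminary lemmas}

For $m\in U$, problem \eqref{Master} has a unique bounded weak solution. It is continuous, is positive for $t>0$, has Gaussian decay in $x$, and obeys the comparison principle (see \cite{Aronson} for the linear theory). The change of variables
\begin{equation}\label{Scale}
\tilde u=2Bu,\quad\tilde m=2Bm,\quad\tilde t=\frac t{2B},\quad\tilde x=\frac x{\sqrt{2B\mu}}
\end{equation}
preserves (H), leads to $\mu=1$ and $B=1/2$, and divides $J$ by $(2B\mu)^{d/2}$. In Sections 2 and 3 we therefore work with
\[
u_t-\Delta u+\vec h\cdot\nabla u=u(m-u),\qquad J(m)=\int_{Q_T}\Big(u-\frac{m^2}2\Big).
\]
We write $B(x,r)$ for balls and $B_r=B(0,r)$. Constants $C$, and the meaning of ``$T$ large'', may depend on $d$, $u_0$ and $\|\vec h\|_\infty$, but not on $m$.

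The first lemma connects our setting with that of \cite{Bao}. Let $J^*_{\Omega,M}(T)$ be the optimal value over $0\le m\le M$ in a smooth bounded domain $\Omega$ with the no-flux condition.

\begin{lem}\label{Bounded}
Let $\Omega\supset B_R$ with $R$ large, let $0\le m\le M$, and let $u_\Omega$ be the no-flux solution in $\Omega$, extended by zero. Then
\[
\int_{Q_T}|u-u_\Omega|\le Ce^{C(M+1)T-R}.
\]
Consequently $\lim_{M\to\infty}\lim_{R\to\infty}J^*_{\Omega,M}(T)=J^*(T)$.
\end{lem}

\begin{proof}
Take a smooth weight $\zeta$ that is comparable with $e^{\min\{|x|,R\}}$, is constant outside $B_{R-1}$, and satisfies $|\nabla\zeta|+|\Delta\zeta|\le C\zeta$. Then $\frac d{dt}\int\zeta u\le(M+C)\int\zeta u$, and likewise for $u_\Omega$. So both solutions have mass at most $Ce^{(M+C)T-R}$ outside $B_{R-1}$. Let $\chi\in C_c^\infty(B_R)$ be a cutoff equal to $1$ on $B_{R-1}$. Kato's inequality gives
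\[
\frac d{dt}\int\chi|u-u_\Omega|\le M\int\chi|u-u_\Omega|+C\int_{|x|>R-1}(u+u_\Omega),
\]
and the estimate follows from Gronwall's lemma. For the last assertion, restrict controls to $\Omega$ or extend them by zero.
\end{proof}

For $0\le V\in L^2(\R^d)$ and $d\le2$, let
\[
\lambda(V)=\sup\Big\{\int(Vw^2-|\nabla w|^2):\ w\in H^1(\R^d),\ \|w\|_2=1\Big\}\ge0.
\]
The next lemma is known. See \cite{Keller} and \cite[Theorems 2.1 and 2.2]{CFL}. The value of $\kappa_2$ follows from the sharp inequality $\|\Theta\|_2^2\|w\|_4^4\le2\|w\|_2^2\|\nabla w\|_2^2$ of \cite{Wein}.

\begin{lem}\label{Kel}
Let $\kappa_1=16/3$. For $d=1,2$,
\begin{equation}\label{Keller}
\kappa_d\,\lambda(V)^{2-d/2}\le\int V^2.
\end{equation}
Equality holds, with $\lambda(V)=1$, for $V=2\sech^2x$ if $d=1$ and for $V=\Theta^2$ if $d=2$. If $d=1$, $\lambda(V_n)\sim k_n^2$ and $\int V_n^2\sim\kappa_1k_n^3$, then
\[
\inf_\xi\big\|V_n-2k_n^2\sech^2(k_n(\cdot-\xi))\big\|_2^2=o(k_n^3).
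\]
\end{lem}

The following lemma is the source of all our upper bounds. It says that the population lives essentially at the ends of paths whose action has been paid for by resource placed along them. No estimate in it depends on $\|m\|_\infty$.

\begin{lem}\label{Path}
Let $d\le2$, let $T$ be large, and let $m\in U$ satisfy $J(m)\ge0$. Put
\[
g=m-u,\qquad\Lambda(x,t)=\lambda\big(g_+(\cdot,t)\one_{B(x,1)}\big),\qquad a=1+T^{-1/2},
\]
\[
N=T^2+2\|u_0\|_1+2\int_{Q_T}u,\qquad K=C(T^{3/2}+\log N),
\]
with a suitable constant $C$. Fix $C_0\ge2$ with $\supp u_0\subset B_{C_0-1}$. There are grid times $0=t_0<\dots<t_\nu=T$ with steps at most $2N^{-2}$, and compact sets $\supp u_0\subset S_1\subset\dots\subset S_\nu\subset B_{4N}$, with the following properties.
\begin{itemize}
\item[\rm(i)] The set $S=\bigcup_nS_n\times(t_{n-1},t_n]$ satisfies
\begin{equation}\label{Size}
\int_{Q_T\setminus S}u\le1,\qquad\int_{Q_T}g^2\le N\le2T^2+4|S|,
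\end{equation}
\begin{equation}\label{Budget}
2J(m)+\int_{Q_T}g^2+\int_{Q_T}(u-\one_S)^2\le|S|+C.
\end{equation}
\item[\rm(ii)] For each $x\in S_n$ there is an $H^1$ path $\gamma:[0,t_n]\to\R^d$ with $|\gamma(0)|\le C_0$ and $\gamma(t_n)=x$, whose oscillation on each grid interval is at most $1$, such that
\begin{equation}\label{Paid}
\int_{t_j}^{t_n}\frac{|\dot\gamma|^2}{4a}\,ds\le\int_{t_j}^{t_n}\Lambda(\gamma(s),s)\,ds+K\qquad\text{for all }j\le n.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Since $\frac d{dt}\int u=\int gu$ and $m^2=g^2+2gu+u^2$, we have
\begin{equation}\label{Ident}
2J(m)=\int_{Q_T}(2u-u^2-g^2)+2\|u_0\|_1-2\|u(\cdot,T)\|_1.
\end{equation}
In particular $\int_{Q_T}(u^2+g^2)\le N-T^2$. Divide $(0,T)$ into equal intervals of length between $N^{-2}/2$ and $N^{-2}$. In each of them choose a time at which $\|u\|_2^2$ does not exceed its mean over that interval. Together with $0$ and $T$ these times form the grid, and
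\begin{equation}\label{Grid}
\sum_{0<n<\nu}\|u(\cdot,t_n)\|_2^2\le2N^3.
\end{equation}

First we localize. Let $\sum_i\chi_i^2=1$, where the $\chi_i$ are lattice translates of a smooth function whose support has diameter less than $1$. Define
\[
q_0(x,t)=\sum_i\chi_i(x)^2\,\lambda\big(g_+(\cdot,t)\one_{\supp\chi_i}\big)\le\Lambda(x,t).
\]
Applying the definition of $\lambda$ to each $\chi_iw$ and summing, we get
\begin{equation}\label{IMS}
\int(gw^2-|\nabla w|^2)\le\int(q_0+C)w^2,\qquad w\in H^1(\R^d).
\end{equation}
Put $q=q_0+C+\|\vec h\|_\infty^2/(4(a-1))$, with the same $C$. Then $q$ is bounded, is Lipschitz in $x$ uniformly in $t$, and satisfies $0\le q\le\Lambda+C\sqrt T$. By \eqref{Keller}, $\Lambda\le1+\|g(\cdot,t)\|_2^2$. Hence $\int_0^T\sup_xq\,dt\le2N$.

Next we build a weight. Write $I_s^t(\gamma)=\int_s^t\big(|\dot\gamma|^2/(4a)-q(\gamma,\cdot)\big)$. Let $\psi(x,0)=N^2\dist(x,\supp u_0)$ and, for $t_n<t\le t_{n+1}$,
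\[
\psi(x,t)=\inf\big\{\psi_+(\gamma(t_n),t_n)+I_{t_n}^t(\gamma):\ \gamma(t)=x\big\}.
\]
On each time slab $\psi$ is Lipschitz in $x$, as one sees by translating paths, and therefore also in $t$, by dynamic programming. Its initial value on the slab is $\psi_+(\cdot,t_n)$. Extending a path by a segment of velocity $v$ gives $\psi_t+v\cdot\nabla\psi\le|v|^2/(4a)-q$ almost everywhere. Maximizing over rational $v$, we obtain
\[
\psi_t+a|\nabla\psi|^2+q\le0\quad\text{a.e.}
\]
Let $w=e^\psi u$. By the Gaussian decay of $u$ we may test the equation with $e^{2\psi}u$. Using $\nabla\cdot\vec h=0$ and \eqref{IMS}, we find on each slab
\begin{align*}
\frac12\frac d{dt}\int w^2&=\int\big(\psi_t+|\nabla\psi|^2+\vec h\cdot\nabla\psi+g\big)w^2-\int|\nabla w|^2\\
&\le\int(\psi_t+a|\nabla\psi|^2+q)w^2\le0.
\end{align*}
At the grid times we use $e^{2\psi_+}\le e^{2\psi}+1$ and \eqref{Grid}. This gives $\int e^{2\psi}u^2\,dx\le3N^3$ for all $t\le T$. From $|\dot\gamma|^2/(4a)\ge|\dot\gamma|-a$ we also get $\psi\ge|x|-3N$. By the Cauchy--Schwarz inequality,
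\[
\int_{\{\psi>8\log N\}}u\,dxdt\le T\Big(3N^3\,N^{-8}\int_{\R^d}e^{-(|x|-3N)_+}dx\Big)^{1/2}\le1.
\]

Now set $S_n=\{\psi(\cdot,t_n)\le8\log N\}$. Constant paths show that $\psi(x,t_n)\le\psi(x,t)\le\psi_+(x,t_{n-1})$ for $t_{n-1}<t\le t_n$. So the sets $S_n$ increase and contain $\supp u_0$, and $S\supset\{\psi\le8\log N\}$. This proves the first inequality in \eqref{Size}, and \eqref{Budget} then follows from \eqref{Ident}. Moreover
\[
\int_{Q_T}u\le1+|S|+\frac14\int_{Q_T}u^2\le1+|S|+\frac12\|u_0\|_1+\frac12\int_{Q_T}u,
\]
which gives $N\le2T^2+4|S|$.

Finally let $x\in S_n$. Joining almost minimizing paths on successive slabs, we obtain a path $\gamma$ ending at $(x,t_n)$ with
\[
\psi_+(\gamma(t_j),t_j)+I_{t_j}^{t_n}(\gamma)\le8\log N+1\qquad\text{for all }j<n.
\]
This implies \eqref{Paid}. The case $j=0$ also gives $N^2\dist(\gamma(0),\supp u_0)+\int|\dot\gamma|^2\le CN$. Hence $|\gamma(0)|\le C_0$, and the oscillation on a grid interval is at most $(2N^{-2}\cdot CN)^{1/2}\le1$.
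\end{proof}

We turn to trees. Subdividing an edge does not change the action, and replacing an arc by its chord does not increase it. Suppose that each point $x$ of a measurable set $E$ lies within distance $r$ of a vertex whose time is at most $s(x)$. Dividing lengths by $r$ and times by $c>0$, we get
\begin{equation}\label{Star}
\int_E(T-s(x))\,dx-c^2\Ac\le c\,r^2\,W(T/c).
\end{equation}

\begin{lem}\label{Trees}
The limit $\sigma=\lim_{T\to\infty}T^{-1}\log W(T)$ exists, and $\sqrt2\log2\le\sigma\le\sqrt\pi$.
\end{lem}

\begin{proof}
Clearly $W$ is nondecreasing and $W(T)\ge\pi T$.

\emph{Lower bound.} Start at the center of a square of side $2^n$. Join the center of each dyadic subsquare to the centers of its four quarters by edges of duration $1/\sqrt2$, and stop at the unit squares. Each of the $n$ generations has action $4^n/\sqrt2$. Hence $W(T)\ge4^n(T-\sqrt2\,n)$, and the lower limit of $T^{-1}\log W(T)$ is at least $\sqrt2\log2$.

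\emph{Upper bound.} We use the inequality
\begin{equation}\label{Bath}
\int_E\frac{y_1}{|y|^2}\,dy\le\sqrt{\pi|E|},\qquad E\subset\R^2.
\end{equation}
It holds because the superlevel sets of the integrand at positive levels are discs through the origin, and the integral over such a disc of radius $r$ is $\pi r$.

Given a tree, let $x_i(t)$ be the current positions on the edges in progress at time $t$. Let $\rho(x,t)$ be the distance from $x$ to the set formed by these points and the vertices with $t_v\le t$. It is Lipschitz in $t$. With $c=2/\sqrt\pi$, put
\[
\Phi(t)=\int_{\R^2}(T-t-c\log_+\rho)_+\,dx,\qquad E_t=\{1<\rho(\cdot,t)<e^{(T-t)/c}\}.
\]
Let $E_t^i$ be the part of $E_t$ whose nearest point is $x_i(t)$, with ties broken in a fixed order. On the rest of $E_t$ we have $\rho_t=0$. By \eqref{Bath}, for almost every $t<T$,
\begin{align*}
\Phi'(t)+|\{\rho\le1\}|&=-|E_t|+c\sum_i\int_{E_t^i}\frac{\dot x_i\cdot(x-x_i)}{|x-x_i|^2}\,dx\\
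&\le\sum_i\big(2|\dot x_i||E_t^i|^{1/2}-|E^i_t|\big)\le\sum_i|\dot x_i|^2.
\end{align*}
We integrate in $t$, using $\Phi(T)=0$ and $\{\tau\le t\}\subset\{\rho(\cdot,t)\le1\}$. This yields
\[
W(T)\le\Phi(0)=\int_0^T\pi e^{2s/c}ds\le\sqrt\pi\,e^{\sqrt\pi\,T}.
\]

\emph{Existence of the limit.} We claim that for $T_1,T_2\ge3$ and $H=T_1+T_2$,
\begin{equation}\label{Sub}
W(H-3)\le5H^4\,W(T_1)\,W(T_2).
\end{equation}
Take a tree with $\int_E(H-3-\tau)-\Ac>0$, where $E=\{\tau<H-3\}$. Then $\Ac\le H|E|$, and we may assume that all times are less than $H-3$. For $x\in E$ let $v(x)$ be a vertex realizing $\tau(x)$. Put $r^2=H^4W(T_2)\ge1$.

Regard interior points of edges as points of the tree. Call a point \emph{long} if it has a descendant at spatial distance at least $r$. The \emph{trunk} consists of the root, the long points and their ancestors. It is a closed subtree, and we denote its action by $\Ac_1$. Each leaf of the trunk other than the root is long, so it starts an arc of action at least $r^2/H$. These arcs are disjoint. Hence the trunk has at most $1+H^2|E|/r^2$ points at any given time.

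For $x\in E$ consider the last trunk point on the way from the root to $v(x)$, and let $s(x)$ be its time. Later points on the way are not long, so this point is within $r+1\le2r$ of $x$. Applying \eqref{Star} to the trunk, we get
\begin{equation}\label{Upper}
\int_E(T_1-s)-\Ac_1\le4r^2W(T_1).
\end{equation}

Now cut the trunk at the times $j/H$, $j=0,1,\dots$. Each trunk point at time $j/H$ is the root of a piece that lasts at most until $(j+1)/H$. There are at most $H^2+H^4|E|/r^2$ pieces. Start each piece at time $0$ and run it $H$ times more slowly. It then lasts at most one unit of time, and its action is divided by $H$. Reattach to it, with unchanged durations, the branches outside the trunk that left it during $[j/H,(j+1)/H)$. In the resulting family of trees the vertex $v(x)$ has time at most $1+\tau(x)-s(x)$. Summing \eqref{Star} over the family gives
\begin{equation}\label{Lower}
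\int_E(T_2-1-\tau+s)-(\Ac-\Ac_1)-\frac{\Ac_1}H\le\Big(H^2+\frac{H^4|E|}{r^2}\Big)W(T_2)=H^2W(T_2)+|E|.
\end{equation}
Add \eqref{Upper} and \eqref{Lower} and use $\Ac_1/H\le|E|$. We obtain
\[
\int_E(H-3-\tau)-\Ac\le4H^4W(T_1)W(T_2)+H^2W(T_2),
\]
which proves \eqref{Sub}.

Thus $f(n)=\log W(n+3)$ satisfies $f(n+j)\le f(n)+f(j)+\epsilon(n+j)$, where $\epsilon(n)=\log(5(n+6)^4)$ is increasing and $\sum\epsilon(n)/n^2<\infty$. By the theorem of de Bruijn and Erd\H os \cite{dBE}, these conditions imply that $f(n)/n$ converges. The monotonicity of $W$ completes the proof.
\end{proof}

The last two lemmas are used to construct controls. In them $p\in(1,2]$ is fixed, and constants may depend on $p$.

\begin{lem}\label{Power}
Let $b,\alpha\ge0$ and $C_b=1+p(b+\|\vec h\|_\infty)^2/(4(p-1))$. Let $V$ be bounded, and let $0\le w\le1$ be a finite energy weak solution of $w_t-\Delta w\le Vw+b|\nabla w|$ for $s<t<s'$. Suppose that $u\ge w^p$ at time $s$ and that $m+\alpha\ge pV+C_b$ on $\{w>0\}$. Then $u\ge e^{-\alpha(t-s)}w^p$ for $s\le t\le s'$.
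\end{lem}

\begin{proof}
The function $z=e^{-\alpha(t-s)}w^p$ is at most $1$ and satisfies
\begin{align*}
z_t-\Delta z+\vec h\cdot\nabla z&\le z\Big[-\alpha+pV+p(b+\|\vec h\|_\infty)\frac{|\nabla w|}w-p(p-1)\frac{|\nabla w|^2}{w^2}\Big]\\
&\le z(m-1)\le z(m-z).
\end{align*}
To justify the resulting inequality weakly, compute with $(w+\varepsilon)^p$ and let $\varepsilon\to0$. The comparison principle gives the claim.
\end{proof}

We fix a radius $L\ge2$, a bounded $V_p\ge0$ vanishing outside $B_L$, and a Lipschitz function $0\le\varphi\le1$ that is positive exactly in $B_L$, such that
\begin{equation}\label{Profile}
\Delta\varphi+V_p\varphi\ge\varphi\ \text{ weakly in }\R^d,\qquad\text{and}\qquad\int V_p^2\le p\,\kappa_d\ \text{ if }d\le2.
\end{equation}
For $d\le2$, take $\sqrt p$ times the optimizer of Lemma \ref{Kel}, restricted to a large ball, and its principal Dirichlet eigenfunction. For $d\ge3$, use a large constant on $B_2$ instead. In the constructions we call $\int m^2\,dxdt$ the \emph{cost} of $m$.

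\begin{lem}\label{Moves}
Let $0<\theta,\varrho\le1$ and $A\ge0$.
\begin{itemize}
\item[\rm(a)] {\rm(Dispersal)} If $u(\cdot,s)\ge\theta$ on $B(x,\varrho)$, then for every control, every $y$ and every $\delta>0$,
\[
-\log u(y,s+\delta)\le\frac{p(|y-x|+\varrho)^2}{4\delta}+\log\frac1\theta+C\Big(1+\delta+\log_+\frac\delta{\varrho^2}\Big).
\]
\item[\rm(b)] {\rm(Burst)} Given $(y,s)$, there is a control $m_0$ with the following property. If $m\ge m_0$ and $u(\cdot,s)\ge e^{-A}$ on $B(y,L\varrho)$, then $u(\cdot,s+A\varrho^2/p)\ge\theta_p:=\inf_{B_1}\varphi^p$ on $B(y,\varrho)$. The cost of $m_0$ is at most $CA\varrho^{d-2}$. If $d=2$ and $\varrho$ is small, it is at most $p^3\kappa_2A$.
\item[\rm(c)] {\rm(Settlement)} Given a cube $D$ of side $r\ge3$ and $s\le T$, there is a control $m_0$ with the following property. If $m\ge m_0$ and $u(\cdot,s)\ge e^{-A}$ on $D$, then
\[
2\int_{D\times(0,T)}u-\int_{Q_T}m_0^2\ge r^d\Big(T-s-CA-\frac{CT}r\Big).
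\]
\end{itemize}
\end{lem}

\begin{proof}
Let $C_*$ be the constant $C_b$ of Lemma \ref{Power} for $b=0$.

(a) Apply that lemma with $V=0$, $\alpha=C_*$ and $w=\theta^{1/p}e^{(t-s)\Delta}\one_{B(x,\varrho)}$. Then bound the heat kernel below by its minimum over the ball.

(b) For $s<t<s+A\varrho^2/p$, apply it with $\alpha=0$ and
\[
w=e^{-A/p+(t-s)/\varrho^2}\varphi\Big(\frac{x-y}\varrho\Big),\qquad
m_0=\frac p{\varrho^2}V_p\Big(\frac{x-y}\varrho\Big)+C_*\one_{B(y,L\varrho)}.
\]
The cost is $p^{-1}A\varrho^{d-2}\|pV_p+C_*\varrho^2\one_{B_L}\|_2^2$, and both bounds follow from \eqref{Profile}.

(c) Say $D=(0,r)^d$, and let $D'=(1,r-1)^d$. Put $z=\prod_i\sin^2(\frac\pi2\min\{1,x_i,r-x_i\})$ in $D$ and $z=0$ outside. The computation in Lemma \ref{Power}, with exponent $2$, gives $-\Delta z+\vec h\cdot\nabla z\le C_1z$ with $C_1$ independent of $r$. Also $z=1$ on $D'$. Let $m_0=1$ on $D'\times(s+A,T)$, and $m_0=C_1+2$ on the rest of $D\times(s,T)$. Then $e^{\min\{t-s-A,0\}}z$ is a subsolution, so $u\ge1$ on $D'\times(s+A,T)$. The left side in (c) is therefore at least $(r-2)^d(T-s-A)_+-C(r^dA+r^{d-1}T)$.
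\end{proof}

We combine finitely many such controls by taking their pointwise maximum. All the conclusions remain valid, and the total cost is at most the sum of the costs.

\section{The proof of the main results}

Except in Theorem \ref{Thm2}, we translate so that $u_0(0)>0$.

\begin{proof}[Proof of Theorem \ref{Thm1}]
The statements on $\sigma$ are Lemma \ref{Trees}. In the variables \eqref{Scale} the claimed rate is $\Gamma=2\sigma/\sqrt{\kappa_2}$.

\emph{Step 1: from controls to trees.} Fix $\beta\in(0,2]$. Let $J(m)\ge0$, and use the notation of Lemma \ref{Path}. We claim that, uniformly in $m$,
\begin{equation}\label{Claim}
\int_{Q_T}g^2\le\beta|S|\quad\Longrightarrow\quad\log N\le\big(\sqrt\beta\,\Gamma+o(1)\big)T.
\end{equation}

Tile the plane by squares of side $\ell=(\kappa_2K/\beta)^{1/2}$. Let $D_1,\dots,D_n$ be those that meet $S_\nu$, so that $1\le n\le CN^2$. Let $\tau_i$ be the first grid time $t_j$ at which $S_j$ meets $D_i$. Let $\gamma_i$ be a path given by Lemma \ref{Path} that ends in $D_i$ at time $\tau_i$. Then
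\begin{equation}\label{Vol}
|S|\le\sum_i\ell^2(T+1-\tau_i).
\end{equation}

Different paths may use the same resource. We merge them by the rule known as union by size \cite{Tarjan}. Go through the grid times backward, from $T$ to $0$. At time $t_j$, first activate the paths with $\tau_i=t_j$, each with weight $1$. Then, as long as two active paths are within distance $2C_0$ at time $t_j$, deactivate the one of smaller weight (either one in case of a tie). Call the other its parent, and add the weight of the deactivated path to that of the parent. At time $0$ exactly one path survives. Let $s_i\le\tau_i$ be the time at which $\gamma_i$ is deactivated, with $s_i=0$ for the survivor.

The paths that remain active after the mergers at $t_j$ stay more than $2C_0-2\ge2$ apart on $[t_{j-1},t_j]$. So the unit balls around them are disjoint. By \eqref{Paid} and \eqref{Keller},
\begin{equation}\label{Action}
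\sum_i\int_{s_i}^{\tau_i}\frac{|\dot\gamma_i|^2}{4a}\,ds\le\frac1{\kappa_2}\int_{Q_T}g^2+nK\le\frac\beta{\kappa_2}\big(|S|+n\ell^2\big).
\end{equation}

The final weight at least doubles from a path to its parent, so a chain of parents has at most $\log_2n$ links. Translate the arcs $\gamma_i|_{[s_i,\tau_i]}$ in space, parents first, so that each one starts on its translated parent. No arc moves by more than $2C_0\log_2n$, and no action changes. Replace the arcs by chords between consecutive junctions and endpoints, and contract arcs of zero duration. We obtain a tree in which every point of $D_i$ is within
\[
r=2\ell+2C_0\log_2n\le C(T+\log N)
\]
of a vertex with time $\tau_i$.

Let $c^2=\kappa_2/(4a\beta)$. By \eqref{Action} and \eqref{Vol}, the action of this tree satisfies $c^2\Ac\le\sum_i\ell^2(T+2-\tau_i)$. So \eqref{Star}, with horizon $T+3$, gives $n\ell^2\le cr^2W((T+3)/c)$. With \eqref{Size} and \eqref{Vol} we conclude that
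\[
N\le CT^2(T+\log N)^2\,W\big((T+3)/c\big).
\]
Since $\sigma/c\to\sqrt\beta\,\Gamma$, this proves \eqref{Claim}.

By \eqref{Budget} and $|S|\ge T|\supp u_0|$, the hypothesis of \eqref{Claim} holds for each $\beta>1$ when $T$ is large. As $J(m)\le N$, we get $\limsup T^{-1}\log J^*(T)\le\Gamma$. Extending controls by zero shows that $J^*$ is nondecreasing, so it is finite for every $T$.

\emph{Step 2: from trees to controls.} Fix $p\in(1,2]$ and $\eta\in(0,1)$. Put $c^2=p^5\kappa_2/4$ and $T'=(1-\eta)T$. A large constant $r$ will be chosen below. The constants $C$ do not depend on $r$, and $T$ is large in terms of $r$.

Take a tree that achieves half of $W(T'/c)$, move its root to the origin, and multiply its times by $c$. Let $D_1,\dots,D_n$ be the unit lattice squares that meet $\{\tau<T'\}$. Let $v_i$ be a vertex realizing $\tau_i=\min_{D_i}\tau$. Then
\begin{equation}\label{Gain}
\sum_i(T'-\tau_i)-c^2\Ac\ge G:=\frac c2W(T'/c).
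\end{equation}
Every point of $D_i$ is within distance $3$ of $v_i$. So \eqref{Star}, with horizon $T'+1$, gives $n\le e^{CT}$. Then $\Ac\le e^{CT}$ by \eqref{Gain}.

Keep only the $v_i$ and their ancestors. Suppress all vertices with one child, except the root and the $v_i$. At most $2n$ edges remain. Add $1/(2n)$ to the duration of each edge, and dilate space by $r$. The new tree has action at most $r^2\Ac$, and $v_i$ has time at most $\tau_i+1$. Each edge has a length $\xi\le e^{CT}$ and a duration $\delta\in[e^{-CT},T]$.

Let $\varrho=e^{-C'T}$ with $C'$ large, and let $\theta=\min\{\theta_p,u_0(0)/2\}$. We arrange that $u(\cdot,t_v)\ge\theta$ on $B(x_v,\varrho)$ at every vertex $v$. This holds at the root. Suppose that it holds at the start of an edge, and put
\[
A=\frac{p^2\xi^2}{4\delta}+C''T,\qquad\delta'=\delta-\frac{A\varrho^2}p.
\]
By the choice of $C'$ we have $(\xi+1)\varrho\le\delta$, and $\delta'\ge\delta/p$ for any fixed $C''$ and large $T$. For a suitable $C''$, Lemma \ref{Moves}(a) then shows that after time $\delta'$ we have $u\ge e^{-A}$ on the ball of radius $L\varrho$ around the end of the edge. A burst gives the required bound exactly at the end time. Its cost is at most $p^3\kappa_2A\le c^2\xi^2/\delta+CT$. All these bursts together cost at most $c^2r^2\Ac+CnT$.

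Next we fill each square $rD_i$. One unit of time after $v_i$, dispersal gives $u\ge e^{-CT}$ on the unit ball at the center of the square. A burst of radius $1/T$ there costs at most $CT$ and takes less than one unit of time. After one more unit, $u\ge e^{-C(r^2+\log T)}$ on $rD_i$. We then settle the square, starting no later than $\tau_i+4$. By Lemma \ref{Moves}(c) and \eqref{Gain}, the resulting control $m\in U$ satisfies
\begin{align*}
2J(m)&\ge r^2\sum_i\Big(T-\tau_i-C(r^2+\log T)-\frac{CT}r\Big)-c^2r^2\Ac-CnT\\
&\ge r^2G+nr^2\Big(\eta T-C(r^2+\log T)-\frac{CT}r\Big).
\end{align*}
Choose $r$ with $C/r<\eta/2$. Then $2J(m)\ge G$ for large $T$, and so $\liminf T^{-1}\log J^*(T)\ge(1-\eta)\sigma/c$. Letting $\eta\to0$ and $p\to1$ proves (i).

\emph{Step 3: structure.} Let $\log J(m_T)\sim\Gamma T$, and let $S_T=S$ be given by Lemma \ref{Path}. Since $J(m_T)\le N$, the implication \eqref{Claim} with $\beta<1$ forces $\int g^2\ge(1-o(1))|S|$. Then \eqref{Budget} gives
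\[
\int_{Q_T}g^2\sim|S|,\qquad J(m_T)+\int_{Q_T}(u_T-\one_S)^2=o(|S|).
\]
In particular $J(m_T)\le|S|\le2N$ for large $T$, so $\log|S|\sim\Gamma T$. From $m_T-\one_S=g+(u_T-\one_S)$ we get $\int(m_T-\one_S)^2\sim|S|$. Finally $\int u_T\sim|S|$, because the integral outside $S$ is at most $1$. Hence $\int m_T^2=2\int u_T-2J(m_T)\sim2|S|$. Undoing \eqref{Scale} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
Let $m$ be radial with $J(m)\ge0$. Then $g$ is radial. Put $R=\max_{S_\nu}|x|$. We show that $R\le CT^2$. We may assume $R\ge T^2$, so that $N\le CTR^2$ by \eqref{Size}.

Take a path of Lemma \ref{Path} with $|\gamma(T)|=R$, and let $t_j$ be the last grid time with $|\gamma(t_j)|\le R/2$. For $t\ge t_j$ we have $|\gamma(t)|\ge R/2-1$, so the ball $B(\gamma(t),1)$ has at least $R/C$ disjoint rotated copies. By \eqref{Keller}, $\Lambda(\gamma(t),t)\le C\|g(\cdot,t)\|_2^2/R$. Now \eqref{Paid} gives
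\[
\frac{R^2}{16aT}\le\frac{CN}R+K\le CTR.
\]
Hence $R\le CT^2$, and $J(m)\le N\le CT^5$.

For large $T$, Theorem \ref{Thm1} gives $J^*(T)>CT^5+2$. By Lemma \ref{Bounded}, if first $M$ and then the disc $\Omega$ are large, then $J^*_{\Omega,M}(T)>CT^5+1$, while radial controls in $\Omega$ earn at most $CT^5+1$. An optimal control exists by \cite[Theorem 1.1]{Bao}, and it cannot be radial. The rotations that fix it form a proper closed subgroup of $SO(2)$, which is finite. Its rotations are therefore infinitely many optimal controls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm3}]
In the variables \eqref{Scale} we have $8k^2=T-t$ and $\dot X=2k$. Thus $\int_0^TX=16\int_0^Tk^3$, and the claimed value is
\[
\frac{32}3\int_0^Tk^3\,dt=\frac{2\sqrt2}{15}\,T^{5/2}.
\]

\emph{Step 1: lower bound.} Fix $p\in(1,2]$ and put $F(s)=e^{-s-L}\varphi(s)\le1$. By \eqref{Profile}, $F''+2F'\ge-V_pF$. Let $y=x-X(t)$ and $w=\theta F(ky)$, where $\theta=\min\{1,u_0(0)/2\}$. For large $T$ we have $w^p\le u_0$ at time $0$. For $t\le T-1$,
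\[
w_t-w_{xx}=-\theta k^2(F''+2F')(ky)+\frac{\dot ky}k\,w_x\le k^2V_p(ky)\,w+2L|w_x|,
\]
because $|ky|\le L$ on the support of $w$, $|\dot k|=1/(16k)$ and $k^2\ge1/8$. By Lemma \ref{Power}, the control $pk^2V_p(ky)+C\one_{\{|ky|<L\}}$ ensures $u\ge w^p$ up to time $T-1$. Its cost is at most $p^3\kappa_1\int_0^Tk^3+CT^{3/2}$. In particular $u(\cdot,t)\ge1/C$ on $B(X(t),T^{-1/2})$.

Let $r=T^{1/3}$. For each integer $j\ge0$ with $jr\le X(T-1)$, define $s_j$ by $X(s_j)=jr$. By dispersal, $u(\cdot,s_j+1)\ge e^{-Cr^2}$ on $(jr,(j+1)r)$, and we settle this interval. Note that $\sum_jr(T-s_j)\ge\int_0^{T-1}X$. We use the mirror construction on the left. Lemma \ref{Moves}(c) then gives
\[
J^*(T)\ge\int_0^TX-p^3\kappa_1\int_0^Tk^3-CT^{13/6}=\Big(16-\frac{16}3p^3\Big)\int_0^Tk^3-CT^{13/6}.
\]
Since $p>1$ is arbitrary, this is the required lower bound.

\emph{Step 2: upper bound.} Let $J(m)\ge0$, apply Lemma \ref{Path}, and put $R=\max_{S_\nu}|x|$. If $R\ge T^{3/2}$, then $N\le CTR$. In that case \eqref{Paid} with $j=0$, \eqref{Keller} and H\"older's inequality give
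\[
\frac{(R-C_0)^2}{4aT}\le T^{1/3}N^{2/3}+K\le CTR^{2/3}.
\]
So in every case $R\le CT^{3/2}$, $N\le CT^{5/2}$ and $K\le CT^{3/2}$.

Define $l_\pm(t)\ge0$ by $\kappa_1l_\pm^3=\int_{\pm x>0}g^2\,dx$. Then $\Lambda(x,t)\le l_\pm(t)^2$ when $\pm x\ge1$. Let $\omega=1/(1+k(t_j))$ on $(t_{j-1},t_j]$. This step function is nondecreasing, $\omega\le1$, and $k\le1/\omega\le k+1$.

Suppose that $\max S_n>C_0$, and let $\gamma$ be a path of Lemma \ref{Path} ending at $(\max S_n,t_n)$. Let $t_i$ be the last grid time with $\gamma(t_i)\le C_0$. Then $\gamma\ge1$ on $[t_i,t_n]$. On $(t_i,t_n]$ the function $\omega$ is a combination of the indicators of $(t_j,t_n]$, $j\ge i$, with nonnegative coefficients of sum $\omega(t_n)$. Hence \eqref{Paid} implies
\[
\int_{t_i}^{t_n}\frac{\omega\dot\gamma^2}{4a}\,ds\le\int_{t_i}^{t_n}\omega\Lambda(\gamma,s)\,ds+K\omega(t_n).
\]
We combine this with the identity $\dot\gamma=\frac{\omega\dot\gamma^2}{4a}+\frac a\omega-\frac\omega{4a}(\dot\gamma-\frac{2a}\omega)^2$ and obtain
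\begin{multline}\label{Cal}
\max S_n+\int_{t_i}^{t_n}\omega\Big[\frac1{4a}\Big(\dot\gamma-\frac{2a}\omega\Big)^2+l_+^2-\Lambda(\gamma,s)\Big]ds\\
\le C_0+K\omega(t_n)+\int_{t_i}^{t_n}\Big(\omega l_+^2+\frac a\omega\Big)ds.
\end{multline}
The bracket is nonnegative, and the same argument applies to $-\min S_n$. The integral of $l_\pm^2$ over one grid interval is at most $(2N^{-2})^{1/3}N^{2/3}\le C$. It follows that
\[
S\subset S':=\{-Z_-(t)\le x\le Z_+(t)\},\qquad Z_\pm(t)=C+K\omega(t)+\int_0^t\Big(\omega l_\pm^2+\frac a\omega\Big)ds.
\]
Using $T-s=8k^2$, $\omega\le1/k$ and $a/\omega\le k+C$, we get
\[
|S'|\le\sum_\pm\int_0^T(8kl_\pm^2+8k^3)\,ds+CT^2.
\]
Insert this in \eqref{Budget} and use the identity $8kl^2+8k^3-\frac{16}3l^3=\frac{32}3k^3-\frac83(l-k)^2(2l+k)$. Since $2l+k\ge|l-k|$, we arrive at
\begin{equation}\label{Deficit}
2J(m)+\int_{Q_T}(u-\one_S)^2+|S'\setminus S|+\sum_\pm\int_0^T|l_\pm-k|^3\le\frac{64}3\int_0^Tk^3+CT^2.
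\end{equation}
This proves the upper bound.

\emph{Step 3: structure.} Let $J(m_T)\sim J^*(T)$. Then all terms on the left of \eqref{Deficit} except the first are $o(T^{5/2})$. Fix $\eta\in(0,1)$. By H\"older's inequality $\int_0^T|l_\pm^2-k^2|=o(T^2)$. So $Z_\pm=X+o(T^{3/2})$ uniformly on $(0,(1-\eta/2)T]$. The parts of $S$ and $\Sigma$ at later times have measure at most $C\eta T^{5/2}$. As $\eta$ is arbitrary, $|S\triangle\Sigma|=o(T^{5/2})$, and the assertion on $u_T$ follows.

Let $t_n$ be the first grid time after $(1-\eta)T$. The sets $S_j$ increase and $\dot X\le\sqrt T$, so the estimate on $S\triangle\Sigma$ implies $\max S_n\ge X(t_n)-o(T^{3/2})$. The right side of \eqref{Cal} equals $X(t_n)-X(t_i)+o(T^{3/2})$. Therefore $t_i=o(T)$ and
\[
\int_{t_i}^{t_n}\big[(\dot\gamma-2k)^2+l_+^2-\Lambda(\gamma,s)\big]ds=o(T^2).
\]
Consequently $\gamma=X+o(T^{3/2})$ uniformly on $[t_i,t_n]$. Moreover, outside a set of times of measure $o(T)$, we have $\Lambda(\gamma(t),t)\sim l_+(t)^2\sim k(t)^2$ uniformly on this interval.

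At such a time put $V=g_+\one_{B(\gamma(t),1)}$. Then
\[
\kappa_1\Lambda(\gamma(t),t)^{3/2}\le\int V^2=\kappa_1l_+^3-\int_{x>0}(g-V)^2,
\]
so $\int_{x>0}(g-V)^2=o(k^3)$. By Lemma \ref{Kel} there is $\xi_+(t)$ such that
\[
\big\|g\one_{\{x>0\}}-2k^2\sech^2(k(\cdot-\xi_+))\big\|_2^2=o(k^3).
\]
We may choose $\xi_+$ rational, and hence measurable. Since $k\to\infty$ and $V$ vanishes outside $B(\gamma(t),1)$, we have $|\xi_+-\gamma|\le2$.

At all other times put $\xi_+=X$. These times have measure at most $(\eta+o(1))T$. Since $\int|l_+-k|^3=o(T^{5/2})$, they contribute at most $(C\eta+o(1))T^{5/2}$ to the squared error. Let $\eta\to0$ sufficiently slowly, and argue in the same way for $x<0$. As $m_T=u_T+g$, undoing \eqref{Scale} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm4}]
Take $p=2$, and fix $r$ so that $C/r\le1/2$ in Lemma \ref{Moves}(c). Let $D$ be any cube of side $r$, with center $y$. At time $1$ we have $u\ge e^{-A}$ on $B(y,1)$ for some $A=A(y)$. Choose $\varrho=2^{-j}$ with $(A+L)\varrho\le1$. A burst of bounded cost and duration gives $u\ge\theta_p$ on $B(y,\varrho)$.

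Dispersal for a time $\varrho^2$ now gives $u\ge e^{-C}$ on $B(y,2L\varrho)$. A further burst gives $u\ge\theta_p$ on $B(y,2\varrho)$. This doubling takes time at most $C\varrho^2$ and costs at most $C\varrho^{d-2}$. We repeat it until the radius is $1$. Because $d\ge3$, the total time and cost are bounded independently of $y$.

After one more unit of dispersal we settle $D$. Its contribution to $2J$, net of all these costs, is at least $r^dT/2-C(r)$. This is positive for $T>T_0$, where $T_0$ does not depend on $y$. Any finite number of disjoint cubes can be treated at once, so $J^*(T)=\infty$.
\end{proof}

\section{Dependence on the data}

We return to the original variables and read off from the theorems how each parameter acts over long horizons.

\textbf{Advection and initial density.}
Under (H), neither $\vec h$ nor $u_0$ enters the leading term on the line or the exponential rate in the plane. On the line the pulses move at speed $\sqrt{2\mu(T-t)}/(4B)$, which exceeds any fixed drift for most of the time. The pulses travel with the edges of the occupied range, and the interior receives only the level $1/(2B)$.

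\textbf{Diffusion and cost.}
On the line the final range has length asymptotic to $\sqrt{2\mu}\,T^{3/2}/(3B)$, as measured by $\Sigma$. The pulses account for one quarter of the total cost, and the net benefit is one third of the total population. In the plane the rate lies between $0.20/B$ and $0.37/B$ for every $\mu>0$. By Theorem \ref{Thm1}(ii), the total cost is twice that of the plateau $\one_{S_T}/(2B)$.

\textbf{The resource cap.}
For a fixed cap $M$, the weighted estimate in the proof of Lemma \ref{Bounded} confines all but a bounded mass to a ball of radius $O(T)$. The net benefit is then $O(T^{d+1})$. In a large habitat the cap therefore decides the order of growth. The controls constructed above have height $O(T)$ on the line and $e^{O(T)}$ in the plane.

\textbf{What remains open.}
The planar construction amplifies extremely small densities, so a model with an extinction threshold or with finitely many individuals may behave differently. We have not determined the exact value of $\sigma$, and we do not claim that the supremum in \eqref{Obj} is attained. The structure results apply to all asymptotically optimal families. By Lemma \ref{Bounded}, these include the optimal controls of \cite{Bao}, extended by zero, when $M$ and then $\Omega$ are large enough in terms of $T$.

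\end{document}
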